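# A Short Proof of Uniform Inference in High-Dimensional Threshold Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Li and Yan (2024) states that studentized contrasts of the debiased threshold Lasso are asymptotically standard normal, uniformly over sparse models with a fixed threshold effect or with none. I give a short, self-contained proof of the fixed-threshold case and of variance consistency in both cases, under a slightly weaker growth condition. The proof needs no iteration between slope and threshold bounds. The remaining claim, normality without a threshold effect, is false as stated: in an example with bounded variables, the limit law has mean $-17/(36\sqrt\pi)$. It becomes true if the threshold variable is independent of the covariates, or if one adds the anchoring penalty from the authors' later revision. The same proof covers both repairs.

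**Keywords:** Debiased Lasso, Threshold models, Unidentified nuisance parameter, Uniform inference.

**JEL Codes:** C12, C13, C24.

# 1 Introduction

This paper concerns the regression

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n. \tag{1.1}$$

The number $p$ of covariates may exceed $n$, the vector $\alpha_0=(\beta_0',\delta_0')'$ is sparse, and $\tau_0$ is an unknown point of $\mathbb T=[t_0,t_1]\subset(0,1)$. Li and Yan (2024), LY below, fit the model by the Lasso and debias at the estimated threshold. Their main result is Theorem 3, which their Theorem 4 turns into confidence intervals. It makes three claims about a contrast $g'\alpha_0$ whose support may grow with $n$:

1. The sandwich variance estimator is uniformly consistent.
2. The $t$-statistic is uniformly asymptotically $N(0,1)$ under a fixed threshold effect.
3. The same holds when $\delta_0=0$.

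I prove claims 1 and 2 under the conditions that LY's proof uses. Section 3.2 lists where these differ from their printed assumptions.

**Claim 3 cannot be proved as stated, because it is false** (Theorem 2). LY evaluate a fixed-threshold central limit theorem at an estimated threshold, and that threshold can be chosen by the noise. In a later version, Li and Yan (revised) recognize that this step is insufficient and add a penalty that anchors the threshold. I prove claim 3 for the anchored estimator, and for the original estimator when $Q_i$ is independent of $X_i$.

LY's argument runs through 24 lemmas. The one here uses four lemmas and three short propositions, and it quotes only textbook probability. Three observations account for the saving.

- Every candidate threshold classifies the observations with $Q_i\notin[t_0,t_1)$ correctly. The prediction error therefore controls both the slope error and the misclassification error; see (2.4). This replaces the iteration in LY's Lemmas 10–14.
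- Bounding the misclassification bias by Cauchy–Schwarz saves a factor $|\delta_0|_1$. Crude rates then suffice, so the sharp oracle inequality of LY's Theorem 2 is not needed.
- A standard error is a norm. The triangle inequality treats it in both cases at once and replaces LY's Lemmas 18, 19, 23 and 24.

The threshold Lasso and the iterative analysis are due to Lee et al. (2016). Leonardi and Bühlmann (2016) and Kaul et al. (2019) obtain rates for other change point estimators, and Cho et al. (2024) debias after splitting the sample. Debiasing goes back to Zhang and Zhang (2014) and van de Geer et al. (2014), nodewise regression to Meinshausen and Bühlmann (2006), and growing contrasts to Caner and Kock (2018).

Several ideas in the proof are borrowed. Lemma 2 is the argument of Bickel et al. (2009), with the eigenvalue condition in the form used by Raskutti et al. (2010). Lemma 3 adapts the nodewise analysis of van de Geer et al. (2014). Using correctly classified segments to pin down coefficients is familiar from work on structural breaks, such as Bai and Perron (1998).

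The closest work is Li and Yan (revised). The anchor is theirs, as is the plan of comparing the score at the estimated threshold with the score at a deterministic one. The revision assumes a bounded conditional error variance and identification over an $\ell_1$-ball of coefficients, and neither is needed here. My comparison with the revision rests on its Sections 1–3.1, not on its appendix.

**Organization:** Section 2 gives rates for the Lasso, Section 3 the inference theorem, and Section 4 the counterexample. Section 5 concludes, and the appendices contain the proofs.

## Notation

The $\ell_q$ norm is $|\cdot|_q$, and $\|\cdot\|_\infty$ is the largest absolute entry of a matrix. A superscript $(j)$ selects an entry or a column. For $u,v\in\mathbb R^n$, put $\langle u,v\rangle=u'v/n$ and $\|u\|_n^2=\langle u,u\rangle$, and let $u\circ v$ be the entrywise product. Write

$$\bar E\xi=\frac1n\sum_{i=1}^nE\xi_i,\qquad \bar p=\max(p,n),\qquad b=\sqrt{\frac{\log\bar p}{n}}.$$

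LY work with $p>n$, so that $\bar p=p$. One constant $C\ge1$ serves in all assumptions. The symbol $\lesssim$ means $\le$ for large $n$, up to a factor depending only on $C$ and the tuning constants.

# 2 The Lasso Estimator and Oracle Inequalities

## 2.1 Lasso Estimation

Let $X$, $X(\tau)$ and $\widetilde X(\tau)$ have rows $X_i'$, $X_i'\mathbf 1\{Q_i<\tau\}$ and $X_i'\mathbf 1\{Q_i\ge\tau\}$. Put $\boldsymbol X(\tau)=(X,X(\tau))$, and let $\boldsymbol D(\tau)$ be diagonal with entries $\|\boldsymbol X^{(j)}(\tau)\|_n$.

Fix $\tau_*\in\mathbb T$ and a closed set $\mathcal B\subseteq\mathbb R^{2p}$. With $\mathbb T_n=(\{Q_1,\dots,Q_n\}\cap\mathbb T)\cup\{\tau_*,t_1\}$, define

$$(\hat\alpha,\hat\tau)\in\operatorname*{argmin}_{\alpha\in\mathcal B,\ \tau\in\mathbb T_n}\Big\{\|Y-\boldsymbol X(\tau)\alpha\|_n^2+\lambda|\boldsymbol D(\tau)\alpha|_1+\rho|\tau-\tau_*|\Big\}. \tag{2.1}$$

Here $0\le\rho\le Cb$ and $\lambda=A_1b$. The constant $A_1$ is at least $A_0$, a sufficiently large number depending only on $C$.

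For $\rho=0$, take the largest minimizing $\tau$. This is LY's estimator, because the largest minimizer over $\mathbb T$ lies in $\mathbb T_n$. For $\rho$ of order $b$, (2.1) is the anchored estimator.

## 2.2 Oracle Inequalities

Let $\boldsymbol\Sigma(\tau)$, $\boldsymbol M$, $\boldsymbol M(\tau)$ and $\boldsymbol N(\tau)$ be the expectations of $\mathcal X'\mathcal X/n$ for $\mathcal X=\boldsymbol X(\tau)$, $X$, $X(\tau)$ and $\widetilde X(\tau)$, respectively. For $s\ge1$, let $\mathcal B_{\ell_0}(s)$ be the set of $\alpha_0\in\mathcal B$ with $|\alpha_0|_\infty\le C$ and at most $s$ nonzero entries.

**Assumption 1.** *(i) The triples $(X_i,Q_i,U_i)$ are independent, each $Q_i$ has a continuous distribution, and $E[U_i\mid X_i,Q_i]=0$.*

*(ii) $E|X_i^{(j)}|^8\le C$ and $EU_i^8\le C$.*

*(iii) With probability tending to one, $\max_{i,j}|X_i^{(j)}|^6\le1/b$ and $\max_{i,j}|X_i^{(j)}U_i|^2\le1/b$.*

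*(iv) $s^2b\to0$.*

**Assumption 2.** *For every $\tau\in\mathbb T$, the eigenvalues of $\boldsymbol\Sigma(\tau)$ lie in $[1/C,C]$.*

The effect of misclassification is measured by

$$\chi_i(\tau)=|\mathbf 1\{Q_i<\tau\}-\mathbf 1\{Q_i<\tau_0\}|,\qquad m(\tau)=\max_j\|X^{(j)}\circ\chi(\tau)\|_n^2,$$

$$r(\tau)=(\boldsymbol X(\tau_0)-\boldsymbol X(\tau))\alpha_0 .$$

Let $\mathcal A^{(1)}$ be the part of $\mathcal B_{\ell_0}(s)$ with $\delta_0=0$. The fixed-threshold class $\mathcal A^{(2)}$ is any part of $\mathcal B_{\ell_0}(s)$ that satisfies the next assumption.

**Assumption 3** (Identification). *With probability tending to one, uniformly over $\alpha_0\in\mathcal A^{(2)}$,*

$$|\tau-\tau_0|\le C\big(\|r(\tau)\|_n^2+s^2b^2\big)\quad\text{for all }\tau\in\mathbb T. \tag{2.2}$$

**Assumption 4** (Smoothness). *With probability tending to one,*

$$m(\tau)\le C\big(|\tau-\tau_0|+s^2b^2\big)\quad\text{for all }\tau\in\mathbb T. \tag{2.3}$$

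From now on,

$$Z=\boldsymbol X(\hat\tau),\qquad d=\hat\alpha-\alpha_0,\qquad r=r(\hat\tau),\qquad \Delta=Zd-r,\qquad R=\|\Delta\|_n .$$

Thus $R$ is the prediction error, and the residual vector is $U-\Delta$. Lemma 1 in the appendix supplies an event $\mathcal E$ that does not involve $\alpha_0$ and has probability tending to one.

**Proposition 1.** *Under Assumptions 1 and 2, on $\mathcal E$, for all $\alpha_0\in\mathcal B_{\ell_0}(s)$,*

$$|d|_2+\|r\|_n\lesssim R+\sqrt b\,|d|_1. \tag{2.4}$$

*Moreover, $R^2\lesssim sb$ and $\|r\|_n^2\lesssim s^2b$.*

### 2.2.1 Case I. No Threshold Effect

**Proposition 2.** *Under Assumptions 1 and 2, on $\mathcal E$, for all $\alpha_0\in\mathcal A^{(1)}$,*

$$R^2+b|d|_1+\rho|\hat\tau-\tau_*|\lesssim sb^2 .$$

### 2.2.2 Case II. Fixed Threshold Effect

**Proposition 3.** *Let $\nu=sb+n^{-1/3}$. Under Assumptions 1–4, with probability tending to one uniformly over $\mathcal A^{(2)}$,*

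$$R^2+b|d|_1+\|r\|_n^2+m(\hat\tau)\lesssim\nu^2 .$$

# 3 The Debiased Lasso Estimator and Uniform Inference

## 3.1 The Debiased Lasso Estimator

A *node* is an index $j\le p$ together with a regime, $\mathcal X=X(\tau)$ or $\mathcal X=\widetilde X(\tau)$. For each node, let $\hat c$ minimize

$$L(x)=\|\mathcal Xx\|_n^2+\lambda_{node}\sum_{l\ne j}\|\mathcal X^{(l)}\|_n|x_l|\qquad\text{subject to }x_j=1,$$

where $\lambda_{node}=A_2b$ for a constant $A_2\ge A_0$. The vector $\hat c/L(\hat c)$ is row $j$ of $\hat{\boldsymbol A}(\tau)$ in the first regime, and of $\hat{\boldsymbol B}(\tau)$ in the second. This is LY's construction (3.6)–(3.12). The inverse of $\boldsymbol\Sigma(\tau)$ and its estimate are

$$\boldsymbol\Theta(\tau)=\begin{bmatrix}\boldsymbol N(\tau)^{-1}&-\boldsymbol N(\tau)^{-1}\\-\boldsymbol N(\tau)^{-1}&\boldsymbol M(\tau)^{-1}+\boldsymbol N(\tau)^{-1}\end{bmatrix},\qquad\hat{\boldsymbol\Theta}(\tau)=\begin{bmatrix}\hat{\boldsymbol B}(\tau)&-\hat{\boldsymbol B}(\tau)\\-\hat{\boldsymbol B}(\tau)&\hat{\boldsymbol A}(\tau)+\hat{\boldsymbol B}(\tau)\end{bmatrix}. \tag{3.1}$$

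The debiased estimator is $\hat a=\hat\alpha+\hat{\boldsymbol\Theta}(\hat\tau)Z'(Y-Z\hat\alpha)/n$.

Let $g$ be a deterministic unit vector with support $H$ of size $h$. Put $\theta(\tau)=\boldsymbol\Theta(\tau)g$ and $\hat\theta(\tau)=\hat{\boldsymbol\Theta}(\tau)'g$. LY's sandwich variance and $t$-statistic are

$$\hat V=\big\|(Z\hat\theta(\hat\tau))\circ(Y-Z\hat\alpha)\big\|_n^2,\qquad T_n=\frac{\sqrt n\,g'(\hat a-\alpha_0)}{\sqrt{\hat V}}.$$

With $\boldsymbol\Sigma_{xu}(\tau)=n^{-1}\sum_iE[\boldsymbol X_i(\tau)\boldsymbol X_i(\tau)'U_i^2]$, the score and its variance are

$$G(\tau)=\sqrt n\,\langle\boldsymbol X(\tau)\theta(\tau),U\rangle,\qquad V(\tau)=\theta(\tau)'\boldsymbol\Sigma_{xu}(\tau)\theta(\tau).$$

## 3.2 Uniform Inference for the Debiased Lasso Estimator

Let $\bar s$ be the largest number of nonzero entries in a row of $\boldsymbol\Theta(\tau)$ indexed by $H$, over $\tau\in\mathbb T$. Put $k=h\bar s$. Call a node *relevant* if it enters one of those rows in (3.1). For a node with population Gram matrix $K=\boldsymbol M(\tau)$ or $\boldsymbol N(\tau)$, define

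$$z^2=1/(K^{-1})_{jj},\qquad c=z^2K^{-1}e_j,\qquad \upsilon=\mathcal Xc .$$

Thus $\upsilon$ is the population nodewise residual.

**Assumption 5.** *(i) For every $\tau\in\mathbb T$, every relevant node and every $l\ne j$, $\bar E[(X^{(l)}\upsilon)^2]\le C$.*

*(ii) For every $\tau\in\mathbb T$, the eigenvalues of $\boldsymbol\Sigma_{xu}(\tau)$ are at most $C$, and $V(\tau)\ge1/C$.*

*(iii) $\varepsilon:=k^{3/2}s^2\log\bar p/\sqrt n\to0$.*

**Theorem 1.** *Let Assumptions 1, 2 and 5 hold. Say that $T_n$ is uniformly normal over $\mathcal A$ if*

$$\sup_{\alpha_0\in\mathcal A}\ \sup_{t\in\mathbb R}\ |\mathbb P(T_n\le t)-\Phi(t)|\to0 .$$

*(i) **Variance.** $\sup_{\alpha_0\in\mathcal B_{\ell_0}(s)}|\hat V-V(\hat\tau)|=o_p(1)$.*

*(ii) **Fixed threshold effect.** Under Assumptions 3 and 4, $T_n$ is uniformly normal over $\mathcal A^{(2)}$. Also $\sup|\hat V-V(\tau_0)|=o_p(1)$, where the supremum is over all $\alpha_0\in\mathcal B_{\ell_0}(s)$ for which (2.2) holds in the sample.*

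*(iii) **No threshold effect.** Uniformly over $\mathcal A^{(1)}$,*

$$T_n=G(\hat\tau)/\sqrt{V(\hat\tau)}+o_p(1).$$

*Normality follows in either of two situations.*

- *(a) Suppose $\rho\ge b/C$ and Assumption 4 holds with $\tau_0=\tau_*$. Then $T_n$ is uniformly normal over $\mathcal A^{(1)}$.*
- *(b) Suppose $\rho=0$ and $\boldsymbol M(\tau)=F(\tau)\boldsymbol M$ for scalars $F(\tau)$. Then $T_n$ is uniformly normal over those $\alpha_0\in\mathcal A^{(1)}$ for which $\mathcal B$ contains the $\ell_\infty$-ball of radius $1/C$ about $\alpha_0$.*

The design condition in (b) holds for i.i.d. data with $Q_i$ independent of $X_i$.

Taking $g=e_j$ gives the conclusions of LY's Theorem 4. The interval $\hat a^{(j)}\pm z_{1-\gamma/2}(\hat V/n)^{1/2}$ has coverage tending to $1-\gamma$, uniformly over any class on which $T_n$ is uniformly normal. Its length is uniformly $O_p(n^{-1/2})$, by (i) and $V(\tau)\le C^3$.

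**Relation to LY's assumptions.** Assumptions 1 and 5(iii) follow from their Assumptions 1 and 7(i)–(ii), using Markov's inequality for 1(iii). The growth condition has $\bar s^{3/2}$ where theirs has $\bar s^2$. Their Assumptions 5, 6(i) and 6(iii) and their local continuity conditions are not used. In four places I state what their proof uses in place of what is printed.

1. The penalty constants must be large, as in their Lemmas 4–6.
2. Their Assumption 7(iii) is printed with restricted eigenvalues of order $s$. In (7.77) and (7.49) they use it to bound the smallest eigenvalue of $\boldsymbol\Sigma(\tau)$, and $V(\tau)$, from below. I assume those bounds.
3. Their Assumption 6(ii) includes $E[\upsilon_i\mid X_i,Q_i]=0$. This forces $\upsilon=0$ and contradicts nonsingularity. Assumption 5(i) is the variance bound that their Lemma 15 needs.
4. They apply their Assumptions 3 and 4 at the random point $\hat\tau$, so I state both simultaneously in $\tau$, with common constants. The slack $s^2b^2$ weakens them. Identification cannot hold when $\delta_0=0$. I require it only in Case II, and only at $\alpha=\alpha_0$.

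# 4 Failure of Normality without a Threshold Effect

Let $p=2n$, $\mathbb T=[0.64,0.81]$ and $\mathcal B=[-2,2]^{2p}$. Choose a continuous $\psi:[0,1]\to[-0.7,0.7]$ with

$$\int_0^\tau\psi=0.32(\tau+0.72)\quad(\tau\in\mathbb T),\qquad\int_{0.64}^1\psi=0 .$$

Such a function exists. It must equal $0.32$ on $\mathbb T$, average $0.68$ to the left of $\mathbb T$, and average about $-0.29$ to the right.

The observations are i.i.d., and $Q$ is uniform on $[0,1]$. The variables $U$, $\xi$ and $X^{(j)}$ for $j\ne3$ are independent symmetric random signs, independent of $Q$. Set

$$X^{(3)}=\psi(Q)\big(X^{(1)}+X^{(2)}\big)+\sqrt{1-2\psi(Q)^2}\;\xi,\qquad \beta_0=e_1+e_2,\quad\delta_0=0,\quad g=e_3 .$$

**Theorem 2.** *This model satisfies Assumptions 1, 2, 4 and 5, as well as LY's Assumptions 1, 2 and 7. For $\rho=0$ and all sufficiently large $A_1$ and $A_2$, the statistic $T_n$ converges in distribution to a law with mean $-17/(36\sqrt\pi)\approx-0.27$. Hence LY's (3.14) and (3.18) fail.*

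The design violates the irrepresentable condition of Zhao and Yu (2006), so the Lasso selects a spurious interaction. The two ends of $\mathbb T$ fit equally well to first order, and the noise decides between them. Nonstandard limits caused by an unidentified nuisance parameter are classical; see Hansen (1996) and Andrews and Cheng (2012).

# 5 Conclusion

Inequality (2.4) reduces inference under a fixed threshold effect to the usual Lasso argument and one maximal inequality. Without a threshold effect, normality needs a further condition, such as an anchor or independence.

I have not treated LY's time series extension or reproved their sharper oracle rates. The example refutes normality, but it does not settle whether symmetric two-sided intervals keep their level for the unanchored estimator in general designs.

# 6 Appendix A

I use four textbook facts about independent centered variables $\xi_i$, with partial sums $S_l$ and $v=\sum_iE\xi_i^2$.

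- **Bernstein.** If $|\xi_i|\le B$, then $\mathbb P(|S_n|>t)\le2\exp\{-t^2/(2v+2Bt/3)\}$.
- **Hoeffding.** If $\xi_i$ lies in an interval of length $\ell_i$, then $\mathbb P(|S_n|>t)\le2\exp\{-2t^2/\sum_i\ell_i^2\}$.
- **Kolmogorov.** $\mathbb P(\max_l|S_l|>t)\le v/t^2$.
- **Lyapunov.** If $\sum_iE\xi_i^4/v^2\to0$, then $S_n/\sqrt v\to N(0,1)$ in distribution.

For $\alpha=(\beta',\delta')'$ we have

$$\alpha'\boldsymbol\Sigma(\tau)\alpha=\beta'\boldsymbol N(\tau)\beta+(\beta+\delta)'\boldsymbol M(\tau)(\beta+\delta).$$

Taking $\beta=0$ or $\delta=-\beta$ shows that the eigenvalues of $\boldsymbol M(\tau)$ and $\boldsymbol N(\tau)$ lie in $[1/C,2C]$. By (3.1), each relevant $c$ has at most $\bar s$ nonzero entries, and $\theta(\tau)$ has at most $k$. Therefore

$$z^2\asymp1,\qquad|c|_1\lesssim\sqrt{\bar s},\qquad|\theta(\tau)|_1\lesssim\sqrt k. \tag{A.1}$$

Since $\sqrt n\,b\ge1$, we also have $k^{3/2}s^2b\le k^{3/2}s^2\sqrt n\,b^2=\varepsilon$.

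## 6.1 Two Basic Lemmas

Put $\hat{\boldsymbol\Sigma}(\tau)=\boldsymbol X(\tau)'\boldsymbol X(\tau)/n$ and $\widetilde{\boldsymbol\Sigma}_{xu}(\tau)=n^{-1}\sum_i\boldsymbol X_i(\tau)\boldsymbol X_i(\tau)'U_i^2$.

**Lemma 1.** *Under Assumptions 1 and 2 there are a constant $C_0$, depending only on $C$, and an event $\mathcal E$ with $\mathbb P(\mathcal E)\to1$, on which $\max_{i,j}|X_i^{(j)}|\le b^{-1/6}$ and, for all $\tau\in\mathbb T$,*

$$\|\hat{\boldsymbol\Sigma}(\tau)-\boldsymbol\Sigma(\tau)\|_\infty,\quad\|\widetilde{\boldsymbol\Sigma}_{xu}(\tau)-\boldsymbol\Sigma_{xu}(\tau)\|_\infty,\quad|\boldsymbol X(\tau)'U/n|_\infty\ \le\ C_0b .$$

*Under Assumption 5, one may also require $|\langle\mathcal X^{(l)},\upsilon\rangle|\le C_0b$ on $\mathcal E$, for all $\tau$, all relevant nodes and all $l\ne j$.*

*Proof.* First fix $\tau$. Each quantity to be bounded has the form $n^{-1}\sum_i\xi_i-\bar E\xi$, with $\xi_i$ independent and $\bar E\xi^2\le C$. For the nodewise terms, $\bar E\xi=(Kc)_l=0$.

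On the event in Assumption 1(iii), every $|\xi_i|$ is at most $1/b$ for large $n$, whatever $\tau$ is. For the nodewise terms this holds because $|c|_1b^{-1/3}\lesssim\sqrt k\,b^{-1/3}=o(1/b)$. So we may replace $\xi_i$ by $\xi_i\mathbf 1\{|\xi_i|\le1/b\}$, which changes $\bar E\xi$ by at most $Cb$. By Bernstein's inequality, the truncated average deviates from its mean by more than $xb$ with probability at most

$$2\bar p^{\,-x^2/(2C+4x/3)}.$$

For large $x$, a union bound gives all the inequalities simultaneously on any deterministic grid of $O(\bar p^4)$ points.

The function $\Psi(\tau)=\bar E[(1+|X|_2^2)(1+U^2)\mathbf 1\{Q<\tau\}]$ is continuous, nondecreasing and $O(p)$. Choose the grid to cut $\mathbb T$ into cells over which $\Psi$ increases by at most $\bar p^{-3}$. The expected number $\pi_l$ of observations in cell $l$ is at most $n\bar p^{-3}$. Hence the probability that some cell holds two observations is at most $\sum_l\pi_l^2\le n^2\bar p^{-3}\to0$.

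If no cell holds two, every $\tau$ splits the sample exactly as one endpoint of its cell does. The population matrices at these two points differ by $O(\bar p^{-3})$ in operator norm. So the vectors $c$ differ by $O(\bar p^{-5/2})$ in $\ell_1$ norm. Each bound therefore extends to $\tau$ at a cost of $o(b)$. ∎

Let $\mathcal X$ be any of $\boldsymbol X(\tau)$, $X(\tau)$ and $\widetilde X(\tau)$. On $\mathcal E$, the quantity $\|\mathcal Xx\|_n^2$ is within $2C_0b|x|_1^2$ of its population value. Hence all column norms are of order one, and for every $x$,

$$|x|_2\lesssim\|\mathcal Xx\|_n+\sqrt b\,|x|_1,\qquad\|\mathcal Xx\|_n\lesssim|x|_2+\sqrt b\,|x|_1. \tag{A.2}$$

Take $A_0$ so large that on $\mathcal E$ every penalty weight ($\lambda$ or $\lambda_{node}$ times a column norm) is at least $4C_0b$.

**Lemma 2.** *Let $|x|_w=\sum_lw_l|x_l|$ with $w_l\asymp b$. Let $x_0$ have at most $q$ nonzero entries, where $qb\to0$. Suppose that $x$, $y\ge0$ and $\Pi\in\mathbb R$ satisfy*

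$$y^2+|x_0+x|_w\le|x_0|_w+\tfrac12|x|_w+\Pi,\qquad|x|_2\lesssim y+\sqrt b\,|x|_1 .$$

*Then $\tfrac12y^2+\tfrac14|x|_w\le\Pi+O(qb^2)$.*

*Proof.* Let $J$ be the support of $x_0$. Since $|x_0|_w-|x_0+x|_w\le2|x_J|_w-|x|_w$, we have $y^2+\frac12|x|_w\le2|x_J|_w+\Pi$. Moreover,

$$|x_J|_w\lesssim b\sqrt q\,|x|_2\lesssim b\sqrt q\,y+\sqrt{qb}\,|x|_w .$$

So for large $n$, $2|x_J|_w\le\frac12y^2+O(qb^2)+\frac14|x|_w$. ∎

## 6.2 Proofs for Section 2.2

*Proof of Proposition 1.* Write $d=(d_\beta',d_\delta')'$. If $Q_i<t_0$, then $\Delta_i=X_i'(d_\beta+d_\delta)$. If $Q_i\ge t_1$, then $\Delta_i=X_i'd_\beta$. Therefore

$$R^2\ge\|X(t_0)(d_\beta+d_\delta)\|_n^2+\|\widetilde X(t_1)d_\beta\|_n^2 .$$

The first part of (A.2) now gives $|d|_2\lesssim R+\sqrt b\,|d|_1$. The second part, together with $\|r\|_n\le R+\|Zd\|_n$, completes (2.4).

Let $\tau_1$ be the smallest point of $\mathbb T_n$ with $\tau_1\ge\tau_0$. It splits the sample as $\tau_0$ does. Compare the criterion (2.1) at $(\hat\alpha,\hat\tau)$ and at $(\alpha_0,\tau_1)$, using the weights $w_l=\lambda\|Z^{(l)}\|_n$. We have $2|\langle U,Zd\rangle|\le\frac12|d|_w$. The column norms at $\hat\tau$ and $\tau_0$ differ by at most $\sqrt{m(\hat\tau)}$. Hence

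$$R^2+|\alpha_0+d|_w\le|\alpha_0|_w+\tfrac12|d|_w+\Pi,$$

where

$$\Pi=2|\langle U,r\rangle|+\lambda|\delta_0|_1\sqrt{m(\hat\tau)}+\rho\big(|\tau_1-\tau_*|-|\hat\tau-\tau_*|\big).$$

By (2.4), Lemma 2 applies and gives

$$\tfrac12R^2+\tfrac14|d|_w\le\Pi+O(sb^2). \tag{A.3}$$

On $\mathcal E$ we have $|\langle U,r\rangle|\le2C_0b|\delta_0|_1$ and $m(\hat\tau)\lesssim1$, so $\Pi\lesssim sb$. Thus $R^2\lesssim sb$ and $|d|_1\lesssim s$. Then (2.4) gives $\|r\|_n^2\lesssim s^2b$. ∎

*Proof of Proposition 2.* When $\delta_0=0$ we may take $\tau_0=\tau_*$. Then $r=0$, $\tau_1=\tau_*$ and $\Pi=-\rho|\hat\tau-\tau_*|$. Apply (A.3). ∎

*Proof of Proposition 3.* First we show that, with probability tending to one uniformly in $\alpha_0$,

$$|\langle U,r(\tau)\rangle|\le n^{-1/3}\|r(\tau)\|_n\quad\text{for all }\tau\in\mathbb T. \tag{A.4}$$

Let $\bar U_i$ be $U_i\mathbf 1\{|U_i|\le n^{1/8}\}$ minus its conditional mean given $(X_i,Q_i)$. Then

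$$E\|U-\bar U\|_n^2\le\bar E\big[U^2\mathbf 1\{|U|>n^{1/8}\}\big]\le Cn^{-3/4}.$$

So $\|U-\bar U\|_n\le\frac12n^{-1/3}$ with probability tending to one.

Given all $(X_i,Q_i)$, the vector $r(\tau)$ takes at most $n+1$ values. By Hoeffding's inequality, each value satisfies $|\langle\bar U,r(\tau)\rangle|\le\frac12n^{-1/3}\|r(\tau)\|_n$, except with probability at most $2\exp(-n^{1/12}/8)$. A union bound and the Cauchy–Schwarz inequality give (A.4).

Now suppose that $\mathcal E$, (A.4), (2.2) and (2.3) hold. Since $r(\tau_1)=0$, the last two give

$$m(\hat\tau)+|\hat\tau-\tau_1|\lesssim\|r\|_n^2+s^2b^2. \tag{A.5}$$

The anchor term in $\Pi$ is at most $\rho|\hat\tau-\tau_1|\le\rho|\hat\tau-\tau_1|^{1/2}$. Hence $\Pi\lesssim\nu(\|r\|_n+\nu)$. Insert this and (2.4) into (A.3):

$$R^2+b|d|_1\lesssim\nu^2+\nu R+\frac{\nu}{\sqrt b}\,b|d|_1 .$$

Since $\nu^2/b\le2s^2b+2n^{-1/6}\to0$, the last term is absorbed on the left. Thus $R^2+b|d|_1\lesssim\nu^2$. Now (2.4) gives $\|r\|_n\lesssim\nu+\nu^2/\sqrt b\lesssim\nu$, and (A.5) bounds $m(\hat\tau)$. ∎

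## 6.3 Nodewise Regression and Stability of the Score

Assumptions 1, 2 and 5 are in force for the rest of this appendix.

**Lemma 3.** *On $\mathcal E$, $|\hat\theta(\tau)-\theta(\tau)|_1\lesssim kb$ for all $\tau\in\mathbb T$.*

*Proof.* Fix $\tau$ and a relevant node. Let $x=\hat c-c$, so $x_j=0$, and let $|\cdot|_w$ be the penalty in $L$. Then

$$0\ge L(\hat c)-L(c)=\|\mathcal Xx\|_n^2+2\langle\upsilon,\mathcal Xx\rangle+|c+x|_w-|c|_w,$$

and $2|\langle\upsilon,\mathcal Xx\rangle|\le\frac12|x|_w$. Apply Lemma 2 to the coordinates $l\ne j$, with $\Pi=0$ and (A.2). This gives $|x|_1\lesssim\bar sb$. The display also gives $|L(\hat c)-L(c)|\le\frac32|x|_w\lesssim\bar sb^2$.

Let $\hat K=\mathcal X'\mathcal X/n$. Since $c'Kc=z^2$,

$$L(c)-z^2=c'(\hat K-K)c+|c|_w .$$

By Lemma 1, the entries of $(\hat K-K)c$ are $O(b)$, except for entry $j$, which is $O(b|c|_1)$. As $c_j=1$, we get $|L(\hat c)-z^2|\lesssim\sqrt{\bar s}\,b$. With (A.1), this yields $|\hat c/L(\hat c)-c/z^2|_1\lesssim\bar sb$. Sum over the rows in (3.1), using $|g|_1\le h$. ∎

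Put $\mu(\tau)=\max_j\bar E[(X^{(j)})^2\chi(\tau)]$. By the Cauchy–Schwarz inequality, $\|\boldsymbol\Sigma(\tau)-\boldsymbol\Sigma(\tau_0)\|_\infty\le\mu(\tau)$. On $\mathcal E$,

$$\mu(\tau)\le m(\tau)+2C_0b. \tag{A.6}$$

**Lemma 4.** *For a constant $C'$, let $\mathbb S=\{\tau\in\mathbb T:\mu(\tau)\le C's^2b\}$. Then*

$$\sup_{\tau\in\mathbb S}|V(\tau)-V(\tau_0)|\to0,\qquad\sup_{\tau\in\mathbb S}|G(\tau)-G(\tau_0)|=o_p(1).$$

*Proof.* Implied constants here may depend on $C'$. Let $\tau\in\mathbb S$ and $u=\theta(\tau)-\theta(\tau_0)$. This vector has at most $2k$ nonzero entries, and $\boldsymbol\Sigma(\tau)u=(\boldsymbol\Sigma(\tau_0)-\boldsymbol\Sigma(\tau))\theta(\tau_0)$. So

$$|u|_1^2\le2k|u|_2^2\lesssim k\,u'\boldsymbol\Sigma(\tau)u\lesssim k^{3/2}\mu(\tau)|u|_1,$$

and hence $|u|_1\lesssim k^{3/2}s^2b$.

Let $\vartheta$ consist of the last $p$ entries of $\theta(\tau_0)$, and put $\xi_i(\tau)=X_i'\vartheta\,U_i\chi_i(\tau)$. Then

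$$G(\tau)-G(\tau_0)=\sqrt n\,\langle\boldsymbol X(\tau)u,U\rangle\pm n^{-1/2}\sum_i\xi_i(\tau). \tag{A.7}$$

Hölder's inequality gives

$$\bar E[(X^{(j)}U)^2\chi(\tau)]\le\mu(\tau)^{2/3}\,\big(\bar E[(X^{(j)})^2U^6]\big)^{1/3}\lesssim\mu(\tau)^{2/3}.$$

Therefore $\bar E\xi(\tau)^2\lesssim k\mu(\tau)^{2/3}\lesssim\varepsilon^{2/3}$. The $L^2$ norm of (A.7) is thus $O(|u|_1+\varepsilon^{1/3})=O(\varepsilon^{1/3})$. Since $\sqrt{V(\tau)}$ is the $L^2$ norm of $G(\tau)$ and is bounded, the first claim follows.

On $\mathcal E$, the first term of (A.7) is $O(\sqrt n\,b|u|_1)=O(\varepsilon)$, uniformly on $\mathbb S$.

For the second term, note that $\mu$ is continuous and monotone on each side of $\tau_0$. So $\mathbb S$ is a deterministic closed interval. Condition on all $(X_i,Q_i)$. As $\tau$ moves from $\tau_0$ to either endpoint of $\mathbb S$, the second term runs through partial sums of independent centered variables. Apply Kolmogorov's inequality and take expectations. The supremum exceeds $t$ with probability $O(\varepsilon^{2/3}/t^2)$. ∎

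## 6.4 Proof of Theorem 1

Work on $\mathcal E$. Write $\theta=\theta(\hat\tau)$, $\hat\theta=\hat\theta(\hat\tau)$ and $\zeta=\hat\theta-\theta$. By (A.1) and Lemma 3, $|\zeta|_1\lesssim kb$ and $|\hat\theta|_1\lesssim\sqrt k$.

**Step 1. The variance.** We have $\sqrt{\hat V}=\|(Z\hat\theta)\circ(U-\Delta)\|_n$. By the triangle inequality, Lemma 1 and Proposition 1,

$$\Big|\sqrt{\hat V}-\|(Z\theta)\circ U\|_n\Big|\le|\zeta|_1\max_j\|X^{(j)}\circ U\|_n+|\hat\theta|_1b^{-1/6}R\lesssim kb+\sqrt{ks}\,b^{1/3}\lesssim\varepsilon^{1/3}.$$

Also $\|(Z\theta)\circ U\|_n^2=\theta'\widetilde{\boldsymbol\Sigma}_{xu}(\hat\tau)\theta=V(\hat\tau)+O(kb)$, and $V(\hat\tau)\asymp1$. These bounds hold for all $\alpha_0\in\mathcal B_{\ell_0}(s)$ at once, which proves (i).

**Step 2. The expansion.** We have $g'(\hat a-\alpha_0)=g'd+\langle Z\hat\theta,U-\Delta\rangle$. Substituting $g=\boldsymbol\Sigma(\hat\tau)\theta$ and $\Delta=Zd-r$ gives the identity

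$$g'(\hat a-\alpha_0)-\frac{G(\hat\tau)}{\sqrt n}=\langle Z\zeta,U-\Delta\rangle+\theta'\big(\boldsymbol\Sigma(\hat\tau)-\hat{\boldsymbol\Sigma}(\hat\tau)\big)d+\langle Z\theta,r\rangle .$$

Use Proposition 2 in Case I, where $r=0$, and Proposition 3 in Case II.

- The first term is $O(|\zeta|_1(b+R))=O(kb\nu)$.
- The second is $O(\sqrt k\,b|d|_1)=O(\sqrt k\,\nu^2)$.
- For the third, $r_i=0$ unless $\chi_i(\hat\tau)=1$. The Cauchy–Schwarz inequality bounds the term by $|\theta|_1\sqrt{m(\hat\tau)}\,\|r\|_n=O(\sqrt k\,\nu^2)$.

Since $b\ge n^{-1/2}$, we have $kbn^{1/6}\le\varepsilon^{2/3}$ and $\sqrt k\,n^{-1/6}\le\varepsilon^{1/3}$. Hence

$$\sqrt n\,\big(kb\nu+\sqrt k\,\nu^2\big)\lesssim\varepsilon+kbn^{1/6}+\sqrt k\,n^{-1/6}\lesssim\varepsilon^{1/3}.$$

Thus, uniformly in either case,

$$\sqrt n\,g'(\hat a-\alpha_0)=G(\hat\tau)+o_p(1). \tag{A.8}$$

In Case I, $R\lesssim\sqrt s\,b$, so Step 1 improves to $|\hat V-V(\hat\tau)|\lesssim kb+\sqrt{ks}\,b^{5/6}$. To studentize (A.8) without any control of $\hat\tau$, we need $G(\hat\tau)(\hat V-V(\hat\tau))=o_p(1)$.

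Kolmogorov's inequality, applied conditionally as in Lemma 4, gives $\sup_\tau|n^{-1/2}x'\boldsymbol X(\tau)'U|\le t$ except with probability $O(|x|_1^2/t^2)$, for each fixed $x$. Use this at $x=\theta(u)$ for the points $u$ of a grid, chosen as follows.

By (3.1), $\boldsymbol X(\tau)\theta(\tau)=X(\tau)\boldsymbol M(\tau)^{-1}g_\delta+\widetilde X(\tau)\boldsymbol N(\tau)^{-1}(g_\beta-g_\delta)$, where $g=(g_\beta',g_\delta')'$. The two inverse matrices are bounded, continuous and monotone in $\tau$. A positive semidefinite matrix $P$ satisfies $|Px|_2^2\le\|P\|_{op}\,x'Px$. So $|\theta(\tau)-\theta(u)|_2^2\lesssim|\phi(\tau)-\phi(u)|$ for the bounded, continuous, nondecreasing function

$$\phi(\tau)=(g_\beta-g_\delta)'\boldsymbol N(\tau)^{-1}(g_\beta-g_\delta)-g_\delta'\boldsymbol M(\tau)^{-1}g_\delta .$$

Hence $O(k\log\bar p)$ cells suffice to make $\sqrt n\,b\,|\theta(\tau)-\theta(u)|_1\lesssim1$ on each. A union bound gives $\sup_\tau|G(\tau)|=O_p(k\sqrt{\log\bar p})$, while Lemma 1 gives directly the better bound $\sup_\tau|G(\tau)|\lesssim\sqrt{nk}\,b$. The latter makes the contribution of $kb$ at most $\varepsilon$. For the other contribution, note that the $\Delta$-terms in $\hat V$ are

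$$\|(Z\hat\theta)\circ\Delta\|_n^2\lesssim ksb^{5/3}\qquad\text{and}\qquad 2\big|\langle(Z\hat\theta)\circ(Z\hat\theta)\circ U,\,Zd\rangle\big|\lesssim k\cdot b\cdot sb .$$

The second bound uses $|n^{-1}\sum_iZ_i^{(j)}Z_i^{(l)}Z_i^{(q)}U_i|\lesssim b$ for all $j,l,q$. This may be included in $\mathcal E$ by the proof of Lemma 1, because at each fixed $\tau$ the summands are centered, have second moments at most $C$, and are bounded by $b^{-5/6}$. It follows that $|\hat V-V(\hat\tau)|\lesssim ksb$, and so

$$|G(\hat\tau)|\,|\hat V-V(\hat\tau)|\lesssim k^{3/2}s\sqrt n\,b^2\le\varepsilon .$$

This proves the expansion in (iii). The normality statements below need only (A.8) and Step 1.

**Step 3. Locating the threshold.** We show that in each of (ii), (iii)(a) and (iii)(b), $\hat\tau\in\mathbb S$ with probability tending to one, for a suitable $C'$.

*(ii).* Proposition 1, (2.2) and (2.3) give $m(\hat\tau)\lesssim s^2b$, and (A.6) applies. This holds at once for all $\alpha_0$ satisfying (2.2). With Step 1 and Lemma 4, it proves the variance statement in (ii).

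*(iii)(a).* Take $\tau_0=\tau_*$. Proposition 2 gives $|\hat\tau-\tau_*|\lesssim sb$. Apply (2.3) and (A.6).

*(iii)(b).* Put $F=F(\hat\tau)$. The eigenvalue bounds keep $F$ away from 0 and 1. Let $W=X(\hat\tau)-FX$. On $\mathcal E$, the entries of $X'W/n$ and $W'U/n$ are at most $2C_0b$ in absolute value.

Compare $\hat\alpha=(\hat\beta',\hat\delta')'$ with $\check\alpha=((\hat\beta+F\hat\delta)',0')'$. The latter lies in $\mathcal B$, because $|\check\alpha-\alpha_0|_1\le|d|_1\to0$. Since $Z\hat\alpha=Z\check\alpha+W\hat\delta$, passing to $\check\alpha$ raises the loss by at most

$$2|\langle Y-Z\check\alpha,W\hat\delta\rangle|\le4C_0b(1+|d|_1)|\hat\delta|_1 .$$

It lowers the penalty by at least

$$\lambda\sum_j\big(\|X^{(j)}(\hat\tau)\|_n-F\|X^{(j)}\|_n\big)|\hat\delta_j|=\lambda\sum_j\Big((\sqrt F-F)\sqrt{\boldsymbol M_{jj}}+O(b)\Big)|\hat\delta_j| .$$

For large $A_0$, optimality forces $\hat\delta=0$. The criterion at $\hat\alpha$ is then constant in $\tau$, so $\hat\tau=t_1$. Take $\tau_0=t_1$.

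**Step 4. The limit.** By (A.8), Step 3 and Lemma 4, $\sqrt n\,g'(\hat a-\alpha_0)=G(\tau_0)+o_p(1)$. Likewise $\hat V=V(\tau_0)+o_p(1)$.

The variables $\boldsymbol X_i(\tau_0)'\theta(\tau_0)U_i$ are independent and centered, with fourth moments at most $C|\theta(\tau_0)|_1^4\lesssim k^2$. Their Lyapunov ratio is $O(k^2/n)=O(\varepsilon^2)$. Hence $T_n\to N(0,1)$ along every sequence of parameters in the class. Since $\Phi$ is continuous, the convergence is uniform in $t$ and over the class. ∎

# 7 Appendix B

## 7.1 Proof of Theorem 2

**The assumptions.** All variables are bounded, and $s=2$, $h=1$ and $\bar s\le6$. Also $\boldsymbol\Sigma_{xu}=\boldsymbol\Sigma$. The matrix $E[XX'\mid Q]$ is continuous in $Q$, with eigenvalues $1$ and $1\pm\sqrt2\,\psi(Q)$, all in $[0.01,1.99]$. These facts give every listed assumption except Assumption 4. That one follows from Bernstein's inequality for the number of $Q_i$ within $2^lb^2$ of $\tau_0$, summed over $l\ge0$.

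I use Donsker's theorem in the following form (van der Vaart 1998, Theorem 19.5). If $(\xi_i,Q_i)$ are i.i.d., with $\xi_i$ bounded and $Q_i$ uniform, then the centered process $n^{-1/2}\sum_i\xi_i\mathbf 1\{Q_i<\tau\}$ converges weakly in the supremum norm to a continuous Gaussian process. It is applied only to $U$ and the first three covariates. All remainders below are uniform in $\tau\in\mathbb T$.

**Step 1. The Lasso at a fixed threshold.** We exhibit a solution and check the optimality conditions, as in Wainwright (2009). Scale all columns of $\boldsymbol X(\tau)$ to unit empirical norm. Let $W$ consist of the scaled columns $X^{(1)}$, $X^{(2)}$ and $X^{(3)}(\tau)$. Then $\hat K=W'W/n=K+O_p(n^{-1/2})$, where

$$K=\begin{pmatrix}1&0&\kappa\\0&1&\kappa\\\kappa&\kappa&1\end{pmatrix},\qquad\kappa=0.32\Big(\sqrt\tau+\frac{0.72}{\sqrt\tau}\Big)\in[0.543,0.544].$$

The maximum $0.544$ is attained exactly at $t_0$ and $t_1$. With $\iota=(1,1,1)'$, we have $K^{-1}\iota=(x,x,-y)'$, where

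$$y=\frac{2\kappa-1}{1-2\kappa^2}\in[0.2,0.22],\qquad x=1+\kappa y\in[1.1,1.12].$$

Consider the fit $X\beta_0+Wv$, with

$$v=\hat K^{-1}\Big(\frac{W'U}{n}-\frac\lambda2\iota\Big)=-\frac\lambda2\big\{(x,x,-y)'+o_p(1)\big\}.$$

The second equality uses $\lambda\sqrt n\to\infty$. With probability tending to one, the three coefficients $1+v_1$, $1+v_2$ and $v_3$ are positive, and the corresponding $\alpha$ lies in $\mathcal B$. By construction, $W'(U-Wv)/n=\frac\lambda2\iota$.

For any other scaled column $\omega$, Lemma 1 gives

$$\langle\omega,U-Wv\rangle=\langle\omega,U\rangle+\frac\lambda2\big(\pi_\omega+o_p(1)\big),$$

uniformly in $\omega$, with the following values.

| Column | $\pi_\omega$ |
|---|---|
| $X^{(3)}$ | $0.8704\,x-y\sqrt\tau$ |
| $X^{(1)}(\tau)$, $X^{(2)}(\tau)$ | $\sqrt\tau-\kappa y\,(1/\sqrt\tau-\sqrt\tau)$ |
| all others | $0$ |

Each value lies in $[0,0.9]$. For large $A_1$, $|\langle\omega,U\rangle|\le\lambda/40$ on $\mathcal E$. So with probability tending to one, $|\langle\omega,U-Wv\rangle|<\lambda/2$ for every $\omega$ and $\tau$. By convexity, the proposed fit is then optimal. Its criterion value is $\|U\|_n^2+2\lambda-v'\hat Kv$.

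**Step 2. The selected threshold.** Put $B_n(\tau)=(n\tau)^{-1/2}X^{(3)}(\tau)'U$. By Step 1, with probability tending to one $\hat\tau$ maximizes

$$\frac{\sqrt n}{\lambda}\,v'\hat Kv=\frac{\lambda\sqrt n}{4}\big\{2+(2\kappa-1)y\big\}+yB_n(\tau)-x\,\frac{(X^{(1)}+X^{(2)})'U}{\sqrt n}+o_p(1).$$

The expression in braces is strictly increasing in $\kappa$, and its multiplier diverges. The remaining terms are $O_p(1)$. Hence $\hat\tau=\hat t+o_p(1)$, where $\hat t$ is the endpoint of $\mathbb T$ nearest to $\hat\tau$.

Compare $\hat\tau$ with the other endpoint $\hat t'$. The first term is no larger at $\hat\tau$ than at $\hat t'$. The coefficients $x$ and $y$ agree at the two endpoints, and $B_n$ is asymptotically equicontinuous. Therefore $B_n(\hat t)\ge B_n(\hat t')-o_p(1)$.

The difference $\mathcal D_n=B_n(t_0)-B_n(t_1)$ has a centered normal limit $\mathcal D$, with variance $2-2\sqrt{t_0/t_1}=2/9$. So with probability tending to one, $\hat t=t_0$ exactly when $\mathcal D_n>0$.

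**Step 3. The limit law.** Here

$$G(\tau)=n^{-1/2}\sum_ie_3'\boldsymbol N(\tau)^{-1}X_iU_i\mathbf 1\{Q_i\ge\tau\}.$$

This involves only the first three covariates, so it is $O_p(1)$ and asymptotically equicontinuous. By (A.8), Theorem 1(i) and Step 2,

$$T_n\xrightarrow{d}\mathcal N_0\mathbf 1\{\mathcal D>0\}+\mathcal N_1\mathbf 1\{\mathcal D<0\}.$$

The vector $(\mathcal N_0,\mathcal N_1,\mathcal D)$ is centered Gaussian, and $\mathcal N_l$ is the limit of $G(t_l)/\sqrt{V(t_l)}$.

The sum $G(t_1)$ uses only observations with $Q_i\ge t_1$, and $\mathcal D_n$ uses only those with $Q_i<t_1$. So $\mathcal N_1$ is independent of $\mathcal D$, and the second term has mean zero.

Since $\int_{t_0}^1\psi=0$, we have $\boldsymbol N(t_0)=0.36\,I$. Hence

$$\frac{G(t_0)}{\sqrt{V(t_0)}}=\frac1{0.6\sqrt n}\sum_iX_i^{(3)}U_i\mathbf 1\{Q_i\ge t_0\},\qquad\operatorname{Cov}(\mathcal N_0,\mathcal D)=-\frac{0.17}{0.6\cdot0.9}=-\frac{17}{54}.$$

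The mean of the limit law is therefore

$$\frac{\operatorname{Cov}(\mathcal N_0,\mathcal D)}{\sqrt{2\pi\operatorname{Var}\mathcal D}}=-\frac{17}{36\sqrt\pi}.\qquad∎$$
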